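\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\BBR}{\mathbb{R}}
\newcommand{\SC}{\mathcal{C}}
\newcommand{\SD}{\mathcal{D}}
\newcommand{\SJ}{\mathcal{J}}
\newcommand{\SK}{\mathcal{K}}
\newcommand{\SO}{\mathcal{O}}
\newcommand{\SU}{\mathcal{U}}
\newcommand{\SZ}{\mathcal{Z}}
\newcommand{\rmb}{\mathrm{b}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmm}{\mathrm{m}}
\newcommand{\rmp}{\mathrm{p}}
\newcommand{\rms}{\mathrm{s}}
\newcommand{\rmt}{\mathrm{t}}

\begin{document}

\title{A Short Validity Proof for Predicted-Flow Control Barrier Functions with a Backup Control}
\author{Claude}
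\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A control barrier function (CBF) is valid if its constraint can be met at every state that it certifies.
Safari and Hoagg proved validity of a pair of predicted-flow CBFs for non-control-affine systems.
In their setting, the planning control ends in a backup control, under which the safe-set and backup-set functions satisfy barrier inequalities on the backup set.
Their proof combines sensitivity equations for the flow with a formula for the derivative of a minimum.
This article gives a shorter proof of all parts of that theorem, and computes neither.
Each of the two controls in the theorem slides the prediction window along one fixed trajectory, so only the piece that enters the window has to be estimated.
The closed-loop safety guarantee and the bound on the time shift follow for as long as a solution exists.
We take the state and parameter derivatives of the planning control to be jointly continuous.
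This serves only to give the barrier functions the regularity that the original statement presupposes, and an example shows that this regularity can otherwise fail.
\end{abstract}

\section{Introduction}

A control barrier function (CBF) turns a state constraint into an inequality on the control \cite{wieland,ames}.
A controller built on this inequality needs the CBF to be valid, meaning that some admissible control satisfies the inequality at each certified state.
Input limits make validity hard to verify.

Methods based on prediction obtain validity by reusing a trajectory that is already known to be safe.
This is the shifting argument behind recursive feasibility in model predictive control \cite{mayne}.
It also underlies \cite{squires}, where the barrier is an infimum along an evading maneuver; however, that horizon is infinite, so nothing new enters it.
Backup CBFs have a finite horizon and a terminal set \cite{gurriet}.
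Chen et al.\ prove their feasibility by observing that the prediction does not change while the state follows the backup control \cite[Prop.~1, Thm.~2]{chen}.
Their running constraints are differentiated at fixed absolute times, whereas a minimum over a moving window also depends on what enters at the right endpoint.
Wiltz et al.\ extend and shift a predicted trajectory to show that a finite-horizon value function is a CBF in the Dini sense \cite{wiltz1,wiltz2}.
That argument is the closest to ours, although it treats an optimized input and different terminal hypotheses.

Safari and Hoagg introduced predicted-flow CBFs (P-CBFs), in which the parameter of a control plan and a time shift become states \cite{sh1}.
In \cite{sh2}, they treat non-control-affine systems over a horizon of fixed length by blending the plan into a backup control; a related policy with a time offset appears in \cite{singletary}.
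Their main theorem \cite[Thm.~2]{sh2} shows that a minimum-over-horizon function and a terminal function form a valid pair, and it names two feasible controls.
Its proof, the only earlier one that we know, starts from a formula for the directional derivative of a minimum.
It then derives the sensitivities of the flow to the state and to the time shift, solves a variational equation for each control, and examines three possible locations of a minimizer.

This article proves the same theorem from one identity and one estimate.
The identity says that both controls slide the window along the current prediction, and it follows from uniqueness of solutions.
The estimate bounds the piece that enters the window, and it follows from the backup assumptions of \cite{sh2}.
The shifting idea belongs to the works above; our contribution is to show that it replaces the entire sensitivity calculation, for both controls at once.
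No result of \cite{sh1,sh2} is used.
Beyond elementary analysis, we quote only the textbook theorem that a flow is continuously differentiable, which \cite{sh2} also needs in order to define its constraints.
That theorem calls for jointly continuous derivatives of the planning control, and Section~\ref{sec:smooth} settles what holds without them.

\section{Preliminaries}

An \textit{extended class-$\SK$ function} is a continuous, strictly increasing $\alpha\colon\BBR\to\BBR$ with $\alpha(0)=0$.
For open $\SD\subseteq\BBR^N$, we call $\mu\colon\SD\to\BBR$ \textit{directionally differentiable} if
\begin{equation*}
D_\nu\mu(p)\triangleq\lim_{s\downarrow0}\frac{\mu(p+s\nu)-\mu(p)}{s}
\end{equation*}
exists and is finite for all $(p,\nu)\in\SD\times\BBR^N$.
Suppose that $\mu$ is also locally Lipschitz, and that $c(s)=p+s\nu+o(s)$ as $s\downarrow0$.
Then, $\mu(c(s))-\mu(p+s\nu)=o(s)$, and thus
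\begin{equation}\label{eq:curve}
D_\nu\mu(p)=\lim_{s\downarrow0}\frac{\mu(c(s))-\mu(p)}{s}.
\end{equation}

The three lemmas below are classical.
The first is quoted from \cite[Ch.~V, Thm.~3.1]{hartman}.

\begin{lemma}\label{lem:ode}
Let $F(\tau,x,\theta)$, $\partial F/\partial x$, and $\partial F/\partial\theta$ be continuous on an open set.
Then, for each $(\gamma,x,\theta)$ in this set, $\rmd\phi/\rmd\tau=F(\tau,\phi,\theta)$ has a unique maximal solution with $\phi(\gamma)=x$.
As a function of $(\tau,x,\theta,\gamma)$, this solution has an open domain and is continuously differentiable.
\end{lemma}

The second is the existence part of Danskin's theorem \cite{danskin}.
We prove it by the usual linearization (cf.\ \cite{bonnans}), which does not involve the set of minimizers.

\begin{lemma}\label{lem:min}
Let $G(\sigma,p)$ and $\partial G/\partial p$ be continuous on $[0,T]\times\SD$.
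Then, $\mu(p)\triangleq\min_{\sigma\in[0,T]}G(\sigma,p)$ is locally Lipschitz and directionally differentiable, and $D_\nu\mu(p)$ is concave in $\nu$.
\end{lemma}

\begin{proof}
Let $B\subset\SD$ be a closed ball centered at $p$.
On $[0,T]\times B$, $\partial G/\partial p$ is bounded and uniformly continuous.
The bound is a Lipschitz constant on $B$ for every $G(\sigma,\cdot)$, and hence for $\mu$.
Uniform continuity gives $\mu(p+s\nu)=M(s\nu)+o(s)$, where
\begin{equation*}
M(w)\triangleq\min_{\sigma\in[0,T]}\Big[G(\sigma,p)+\frac{\partial G}{\partial p}(\sigma,p)\,w\Big].
\end{equation*}
Since $M$ is finite and concave on $\BBR^N$, the quotients $[M(s\nu)-M(0)]/s$ are concave in $\nu$ and have a finite limit as $s\downarrow0$.
This limit is $D_\nu\mu(p)$.
\end{proof}

The third is a scalar invariance test (cf.\ \cite{konda}), which is needed only for the closed-loop results.

\begin{lemma}\label{lem:sign}
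Let $w\colon[0,t_\rmm)\to\BBR$ be continuous with $w(0)\ge0$.
If $w$ has a nonnegative right derivative wherever $w<0$, then $w\ge0$ on $[0,t_\rmm)$.
\end{lemma}

\begin{proof}
Suppose $w(t_1)<0$, and let $t_0$ be the last zero of $w$ before $t_1$.
A continuous function with nonnegative right derivative on $(t_0,t_1)$ is nondecreasing on $[t_0,t_1]$.
Thus, $w(t_1)\ge0$, a contradiction.
\end{proof}

\section{Predicted-Flow Control Barrier Functions}

This section and the next recall the setting of \cite{sh2}.
The plant is
\begin{equation}\label{eq:plant}
\dot x=f(x,u),
\end{equation}
where $x\in\BBR^n$, the admissible controls form a convex set $\SU\subseteq\BBR^m$, and $f$ is continuously differentiable on $\BBR^n\times\SU$, that is, on some open set containing it.
A continuously differentiable $k\colon\BBR^d\to\BBR$ defines the parameter set $\Theta\triangleq\{\theta\colon k(\theta)\ge0\}$.

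The \textit{planning control} $\pi(\tau,x;\theta)\in\BBR^m$ is defined on $[0,\infty)\times\BBR^n\times\BBR^d$ and lies in $\SU$ whenever $\theta\in\Theta$.
Except in Section~\ref{sec:smooth}, we assume that
\begin{equation}\label{eq:S}
\pi,\ \frac{\partial\pi}{\partial x},\ \frac{\partial\pi}{\partial\theta}\ \text{are continuous in }(\tau,x,\theta).\tag{S}
\end{equation}
To work on open sets, put $\pi(\tau,x;\theta)\triangleq\pi(0,x;\theta)$ for $\tau<0$.

Write $\bar x\triangleq(x,\theta,\gamma)$, where the scalar $\gamma$ is the \textit{time shift} and tuples stand for column vectors.
The \textit{predicted flow} $\phi(\cdot\,;\bar x)$ is the maximal solution of
\begin{equation}\label{eq:flow}
\frac{\partial\phi}{\partial\tau}=f(\phi,\pi(\tau,\phi;\theta)),\qquad\phi(\gamma;\bar x)=x.
\end{equation}
Fix a horizon $T>0$, and let $\SO$ be the set of $\bar x$ for which this solution exists on $[\gamma,\gamma+T]$.
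By Lemma~\ref{lem:ode}, $\SO$ is open and $\phi$ is continuously differentiable.

The plant receives $u=\pi(\gamma,x;\theta)$, while $\dot\theta=\omega\in\Omega$ and $\dot\gamma=z\in\SZ$ are new controls.
The sets $\Omega\subseteq\BBR^d$ and $\SZ\subseteq\BBR$ are convex and contain $0$ and $[0,1]$, respectively.
With $v\triangleq(\omega,z)$, we have
\begin{equation}\label{eq:aug}
\dot{\bar x}=\bar f(\bar x)+\bar gv\triangleq\big(f(x,\pi(\gamma,x;\theta)),\,\omega,\,z\big).
\end{equation}

Next, let $\psi_1,\psi_2\colon\SO\to\BBR$ be functionals of the predicted flow on $[\gamma,\gamma+T]$ that are locally Lipschitz and directionally differentiable in $\bar x$.
They certify the set
\begin{equation*}
\Psi\triangleq\{\bar x\in\SO\colon k(\theta),\,\gamma,\,\psi_1(\bar x),\,\psi_2(\bar x)\ge0\}.
\end{equation*}
Given extended class-$\SK$ functions $\alpha_\theta,\alpha_\gamma,\alpha_1,\alpha_2$ and $\bar x\in\SO$, let $K(\bar x)$ consist of all $\hat v=(\hat\omega,\hat z)\in\Omega\times\SZ$ with
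\begin{gather}
k'(\theta)\hat\omega\ge-\alpha_\theta(k(\theta)),\qquad\hat z\ge-\alpha_\gamma(\gamma),\label{eq:K1}\\
D_{\bar f(\bar x)+\bar g\hat v}\psi_i(\bar x)\ge-\alpha_i(\psi_i(\bar x)),\qquad i\in\{1,2\}.\label{eq:K2}
\end{gather}

\begin{definition}\label{def:pcbf}
Such a pair $(\psi_1,\psi_2)$ is a \textit{P-CBF pair for \eqref{eq:aug} on $\Psi$} if $\alpha_\theta,\alpha_\gamma,\alpha_1,\alpha_2$ can be chosen so that $K(\bar x)\neq\emptyset$ at every $\bar x\in\Psi$.
\end{definition}

This implies the property in \cite[Def.~1]{sh2}, which asks for regularity only on $\Psi$.
The next result explains the role of $K$.

\begin{proposition}\label{prop:inv}
Let $t_\rmm\in(0,\infty]$, and let $\bar x\colon[0,t_\rmm)\to\SO$ be a differentiable solution of \eqref{eq:aug} with $\bar x(0)\in\Psi$ and $v(t)\in K(\bar x(t))$ for all $t$.
Then, $\bar x(t)$ remains in $\Psi$ on $[0,t_\rmm)$.
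\end{proposition}

\begin{proof}
Let $w$ be any of $k(\theta),\gamma,\psi_1,\psi_2$ along the solution, and let $\alpha$ be the matching extended class-$\SK$ function.
By \eqref{eq:curve}, \eqref{eq:K1}, and \eqref{eq:K2}, the right derivative of $w$ is at least $-\alpha(w)$, which is positive where $w<0$.
Thus, Lemma~\ref{lem:sign} gives $w\ge0$.
\end{proof}

\section{Problem Formulation}

Let $h_\rms,h_\rmb\colon\BBR^n\to\BBR$ and the \textit{backup control} $u_\rmb\colon\BBR^n\to\SU$ be continuously differentiable.
The \textit{safe set} $\SC_\rms\triangleq\{x\colon h_\rms(x)\ge0\}$ contains the \textit{backup set} $\SC_\rmb\triangleq\{x\colon h_\rmb(x)\ge0\}$.
Write $f_\rmb(x)\triangleq f(x,u_\rmb(x))$ and $L_{f_\rmb}h\triangleq h'f_\rmb$.
The two assumptions of \cite{sh2} are as follows.

\begin{assumption}\label{ass:b}
$L_{f_\rmb}h_\rmb\ge-\alpha_\rmb(h_\rmb)$ on $\SC_\rmb$ for some extended class-$\SK$ function $\alpha_\rmb$.
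\end{assumption}

\begin{assumption}\label{ass:s}
$L_{f_\rmb}h_\rms\ge-\alpha_\rms(h_\rms)$ on $\SC_\rmb$ for some extended class-$\SK$ function $\alpha_\rms$.
\end{assumption}

The candidate P-CBFs are
\begin{align*}
\psi_\rms(\bar x)&\triangleq\min_{\sigma\in[0,T]}h_\rms(\phi(\gamma+\sigma;\bar x)),\\
\psi_\rmt(\bar x)&\triangleq h_\rmb(\phi(\gamma+T;\bar x)).
\end{align*}
Both are locally Lipschitz and directionally differentiable on $\SO$: Lemma~\ref{lem:min} applies to $\psi_\rms$, and $\psi_\rmt$ is continuously differentiable.
In particular, the left side of \eqref{eq:K2} for $\psi_\rmt$ equals $L_{\bar f}\psi_\rmt(\bar x)+L_{\bar g}\psi_\rmt(\bar x)\hat v$, which is how \cite{sh2} writes it.

From here on, $\Psi$ and $K$ are formed with $(\psi_1,\psi_2)=(\psi_\rms,\psi_\rmt)$, $(\alpha_1,\alpha_2)=(\alpha_\rms,\alpha_\rmb)$, and arbitrary extended class-$\SK$ functions $\alpha_\theta,\alpha_\gamma$.
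The problem is to exhibit an element of $K(\bar x)$ for each $\bar x\in\Psi$.

\section{Validity and Safe Optimal Control}

\subsection{Proof That $(\psi_\rms,\psi_\rmt)$ is a P-CBF Pair}

The planning control in \cite{sh2} is
\begin{equation}\label{eq:blend}
\pi(\tau,x;\theta)=[1-\xi(\tau)]u_\rmp(\tau;\theta)+\xi(\tau)u_\rmb(x).
\end{equation}
Here, the plan $u_\rmp$ is continuous and lies in $\SU$ for $\theta\in\Theta$.
The weight $\xi$ is continuously differentiable and nondecreasing, equals $0$ on $[0,T-\delta]$ for some $\delta\in(0,T)$, and equals $1$ on $[T,\infty)$.
Thus, \eqref{eq:S} holds if $\partial u_\rmp/\partial\theta$ is continuous, as it is for the spline plans of \cite{sh2}.
The feature of \eqref{eq:blend} that matters below is
\begin{equation}\label{eq:tail}
\pi(\tau,\cdot\,;\theta)=u_\rmb\quad\text{for all }\tau\ge T\text{ and all }\theta.
\end{equation}
The next result is \cite[Thm.~2]{sh2}, stated for any $\pi$ with this feature.

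\begin{theorem}\label{thm:main}
Suppose that $\pi$ satisfies \eqref{eq:S} and \eqref{eq:tail}, and that Assumptions~\ref{ass:b} and~\ref{ass:s} hold.
Then:
\begin{enumerate}
\item[\textit{(a)}] $\psi_\rms$ and $\psi_\rmt$ form a P-CBF pair for \eqref{eq:aug} on $\Psi$.
\item[\textit{(b)}] $(0,1)\in K(\bar x)$ at every $\bar x\in\Psi$.
\item[\textit{(c)}] $(0,0)\in K(\bar x)$ at every $\bar x\in\Psi$ with $\gamma\ge T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bar x\in\Psi$ and $\hat v=(0,\hat z)\in\Omega\times\SZ$, where either $\hat z=1$, or $\hat z=0$ and $\gamma\ge T$.
Since $k(\theta),\gamma,\hat z\ge0$, \eqref{eq:K1} holds.
To check \eqref{eq:K2}, define
\begin{equation*}
y(s)\triangleq\phi(\gamma+s;\bar x),\qquad c(s)\triangleq(y(s),\theta,\gamma+\hat zs),
\end{equation*}
which exist on an open interval containing $[0,T]$.
Then, $c(0)=\bar x$ and $\nu\triangleq c'(0)=\bar f(\bar x)+\bar g\hat v$.
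For small $s\ge0$ and all $\sigma\in[0,T]$,
\begin{equation}\label{eq:slide}
\phi(\gamma+\hat zs+\sigma;c(s))=y(s+\sigma).
\end{equation}
Indeed, as functions of $\sigma$, the two sides solve \eqref{eq:plant} from $y(s)$ under the feedbacks $\pi(\gamma+\hat zs+\sigma,\cdot\,;\theta)$ and $\pi(\gamma+s+\sigma,\cdot\,;\theta)$.
These are identical if $\hat z=1$, and both are $u_\rmb$ if $\gamma\ge T$, so uniqueness gives \eqref{eq:slide}.
Hence,
\begin{align}
\psi_\rmt(c(s))&=h_\rmb(y(T+s)),\label{eq:term}\\
\psi_\rms(c(s))&=\min_{\sigma\in[s,T+s]}h_\rms(y(\sigma)).\label{eq:window}
\end{align}

Since $\psi_\rmt(\bar x)\ge0$ and $\gamma+T\ge T$, we have $y(T)\in\SC_\rmb$ and $y'(T)=f_\rmb(y(T))$.
Thus, \eqref{eq:curve}, \eqref{eq:term}, and Assumption~\ref{ass:b} give
\begin{equation*}
D_\nu\psi_\rmt(\bar x)=L_{f_\rmb}h_\rmb(y(T))\ge-\alpha_\rmb(\psi_\rmt(\bar x)).
\end{equation*}

Next, let $a\triangleq\psi_\rms(\bar x)\ge0$, so that $h_\rms(y(\cdot))\ge a$ on $[0,T]$, and let $b>\alpha_\rms(a)\ge0$.
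For all small $r\ge0$,
\begin{equation}\label{eq:enter}
h_\rms(y(T+r))\ge a-br.
\end{equation}
This holds by continuity if $h_\rms(y(T))>a$.
It holds if $h_\rms(y(T))=a$ because the slope at $r=0$ is then at least $-\alpha_\rms(a)>-b$ by Assumption~\ref{ass:s}.
Thus, \eqref{eq:window} gives $\psi_\rms(c(s))\ge a-bs$ for small $s\ge0$, and \eqref{eq:curve} gives $D_\nu\psi_\rms(\bar x)\ge-b$.
Letting $b\downarrow\alpha_\rms(a)$ completes \eqref{eq:K2}.
This proves \textit{(b)} and \textit{(c)}, and \textit{(a)} follows from \textit{(b)}.
\end{proof}

Identity \eqref{eq:slide} takes the place of the sensitivity calculation in \cite[(17)--(25)]{sh2} and of the separate solution of the variational equation for part \textit{(c)}.
Estimate \eqref{eq:enter} takes the place of the derivative formula \cite[Lemma~2]{sh2} and of the optimality conditions at interior and left-endpoint minimizers.

\subsection{Closed-Loop Safety and the Bound on $\gamma$}

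For continuously differentiable $W\colon\BBR^n\to\BBR$ and $R\colon\BBR^n\times\BBR^m\to\BBR$, the horizon cost in \cite{sh2} is
\begin{equation*}
J(\bar x)\triangleq W(\phi(\gamma+T;\bar x))+\int_\gamma^{\gamma+T}\!R(\phi,\pi(\tau,\phi;\theta))\,\rmd\tau,
\end{equation*}
where $\phi=\phi(\tau;\bar x)$ in the integrand.
For $\bar x\in\Psi$, the control $v_*(\bar x)$ is the minimizer over $K(\bar x)$ of
\begin{equation*}
\SJ(\hat v;\bar x)\triangleq\frac{\partial J}{\partial\theta}(\bar x)\hat\omega+\hat\omega^\top Q_\omega\hat\omega+q_z\hat z^2+\lambda\hat z,
\end{equation*}
with $Q_\omega\succ0$, $q_z>0$, and $\lambda\ge0$.
The set $K(\bar x)$ is nonempty by Theorem~\ref{thm:main}.
By Lemma~\ref{lem:min}, the left sides of \eqref{eq:K1} and \eqref{eq:K2} are finite and concave in $\hat v$, and hence continuous.
Since $\SJ$ is strictly convex and coercive, there is at most one minimizer, and there is exactly one if $\Omega$ and $\SZ$ are closed.

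The next result recovers \cite[Cor.~2]{sh2}, just as Proposition~\ref{prop:inv} recovers \cite[Cor.~1]{sh2}.
As in those statements, existence of the closed-loop solution is a hypothesis.

\begin{corollary}\label{cor:main}
Under the hypotheses of Theorem~\ref{thm:main}, let $\bar x\colon[0,t_\rmm)\to\SO$ be a differentiable solution of \eqref{eq:aug} with $\bar x(0)\in\Psi$.
Suppose that $v(t)\in K(\bar x(t))$ minimizes $\SJ(\cdot\,;\bar x(t))$ over $K(\bar x(t))$ for all $t$.
Then, $\bar x(t)$ remains in $\Psi$ on $[0,t_\rmm)$.
If also $\gamma(0)\le T$, then $\gamma(t)$ remains in $[0,T]$.
\end{corollary}

\begin{proof}
The first claim is Proposition~\ref{prop:inv}, and it includes $\gamma(t)\ge0$.
Whenever $\gamma(t)>T$, \eqref{eq:tail} gives $\partial J/\partial\theta=0$, and Theorem~\ref{thm:main}\textit{(c)} gives $\SJ(v(t);\bar x(t))\le\SJ(0;\bar x(t))=0$.
Together, these force $z(t)\le0$.
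Now apply Lemma~\ref{lem:sign} to $w=T-\gamma$.
\end{proof}

\subsection{Smoothness of the Plan $u_\rmp$}\label{sec:smooth}

The text of \cite{sh2} asks that $u_\rmp$ be continuous and that $u_\rmp(\tau;\cdot)$ be continuously differentiable for each $\tau$, which is weaker than \eqref{eq:S}.
The feasibility claims extend to such plans because neither control moves $\theta$.

To see this, fix $\bar x=(x,\theta,\gamma)\in\Psi$, and replace the plan in \eqref{eq:blend} by the one that equals $u_\rmp(\cdot\,;\theta)$ for every value of the parameter.
The new planning control satisfies \eqref{eq:S} and \eqref{eq:tail}.
The replacement leaves $\bar f$, $\psi_\rms$, and $\psi_\rmt$ unchanged on the slice where the parameter equals $\theta$, and $\bar x+s\nu$ stays in this slice when $\hat\omega=0$.
Thus, Theorem~\ref{thm:main} for the new plan gives \eqref{eq:K1} and \eqref{eq:K2} for the original one.
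Hence, \textit{(b)} and \textit{(c)} hold without \eqref{eq:S}.
So does \textit{(a)}, in the sense of \cite[Def.~1]{sh2}, whenever $\psi_\rms$ and $\psi_\rmt$ have the regularity on $\Psi$ that this definition presupposes.

The next example shows that the weaker condition alone does not provide that regularity, so any proof of \textit{(a)} needs some hypothesis in the role of \eqref{eq:S}.

\begin{example}
Let $n=m=d=1$, $f(x,u)=u$, $\SU=\BBR$, $k=1$, $u_\rmb=0$, $h_\rmb(x)=x$, and $h_\rms(x)=x+1$.
Assumptions~\ref{ass:b} and~\ref{ass:s} hold because $f_\rmb=0$.
Let $u_\rmp(\tau;\theta)=\tau\tanh(\theta/\tau^2)$ for $\tau>0$, and $u_\rmp(0;\theta)=0$.
This plan is continuous, and it is smooth in $\theta$ for each $\tau$.
The points $(1,\theta,0)$ with $\theta\ge0$ lie in $\Psi$.
Since $\tanh r\ge r/2$ on $[0,1]$, for small $\theta>0$ we have
\begin{equation*}
\frac{\psi_\rmt(1,\theta,0)-\psi_\rmt(1,0,0)}{\theta}\ge\int_{\sqrt\theta}^{T-\delta}\frac{\rmd\tau}{2\tau},
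\end{equation*}
which diverges as $\theta\downarrow0$.
Thus, $\psi_\rmt$ is not locally Lipschitz on $\Psi$, and $L_{\bar g}\psi_\rmt(1,0,0)$ does not exist.
\hfill$\triangle$
\end{example}

\begin{thebibliography}{99}

\bibitem{wieland}
P.~Wieland and F.~Allg\"ower, ``Constructive safety using control barrier functions,'' \emph{IFAC Proc. Vol.}, 2007.

\bibitem{ames}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Contr.}, 2017.

\bibitem{mayne}
D.~Q. Mayne, J.~B. Rawlings, C.~V. Rao, and P.~O.~M. Scokaert, ``Constrained model predictive control: Stability and optimality,'' \emph{Automatica}, 2000.

\bibitem{squires}
E.~Squires, P.~Pierpaoli, and M.~Egerstedt, ``Constructive barrier certificates with applications to fixed-wing aircraft collision avoidance,'' in \emph{IEEE Conf. Contr. Technol. Appl.}, 2018.

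\bibitem{gurriet}
T.~Gurriet, M.~Mote, A.~Singletary, P.~Nilsson, E.~Feron, and A.~D. Ames, ``A scalable safety critical control framework for nonlinear systems,'' \emph{IEEE Access}, 2020.

\bibitem{chen}
Y.~Chen, M.~Jankovic, M.~Santillo, and A.~D. Ames, ``Backup control barrier functions: Formulation and comparative study,'' arXiv:2104.11332, 2021.

\bibitem{wiltz1}
A.~Wiltz, X.~Tan, and D.~V. Dimarogonas, ``Construction of control barrier functions using predictions with finite horizon,'' arXiv:2305.05294, 2023.

\bibitem{wiltz2}
A.~Wiltz and D.~V. Dimarogonas, ``Predictive synthesis of control barrier functions and its application to time-varying constraints,'' arXiv:2504.15830, 2025.

\bibitem{sh1}
A.~Safari and J.~B. Hoagg, ``Predicted-flow control barrier functions for real-time safe optimal control,'' arXiv:2606.00297, 2026.

\bibitem{sh2}
A.~Safari and J.~B. Hoagg, ``Predicted-flow control barrier functions for non-control-affine systems,'' arXiv:2609.13591, 2026.

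\bibitem{singletary}
A.~Singletary, A.~Swann, I.~D. Jimenez Rodriguez, and A.~D. Ames, ``Safe drone flight with time-varying backup controllers,'' in \emph{IEEE/RSJ Int. Conf. Intell. Robot. Syst.}, 2022.

\bibitem{hartman}
P.~Hartman, \emph{Ordinary Differential Equations}, 2nd ed. SIAM, 2002.

\bibitem{danskin}
J.~M. Danskin, ``The theory of max-min, with applications,'' \emph{SIAM J. Appl. Math.}, 1966.

\bibitem{bonnans}
J.~F. Bonnans and A.~Shapiro, \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem{konda}
R.~Konda, A.~D. Ames, and S.~Coogan, ``Characterizing safety: Minimal control barrier functions from scalar comparison systems,'' \emph{IEEE Contr. Syst. Lett.}, 2021.

\end{thebibliography}

\end{document}
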